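\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cl}{cl}

\title{The Price of Mixing:\\ Statistical and Computational Thresholds\\ for Mixture Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em mixture matrix completion} (MMC), every observed entry comes from one of $K$ unknown rank-$r$ matrices, and we are not told which. The paper that introduced this model showed that, for very wide matrices, the hidden labels cost almost no information. It left open whether efficient algorithms can approach that limit. We study this question for $n\times n$ matrices with Gaussian factors, with $r\ge\log^2n$ and $Kr$ up to a small power of $n$, and prove three results. First, the mixture becomes identifiable at $(2+o(1))Kr$ entries per column, just as if the labels were known. Second, there is another sharp threshold, at $K^2r$ entries per column. Below it, no sum of arbitrary functions of $n^{c}$ entries each can even correlate with the sum of the matrices. Above it, a polynomial-time algorithm does. Third, $K^2r\,\mathrm{polylog}(n)$ entries per column suffice to recover all $K$ matrices exactly in polynomial time. So, in the low-degree framework, MMC has a statistical--computational gap for every $K\ge3$, and the price of mixing is a factor of $K$, up to logarithms.
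\end{abstract}

\section{Introduction}
Low-rank matrix completion (LRMC) recovers a matrix of rank $r$ from a few of its entries. In many data sets the entries have several sources. Ratings recorded under one account, for instance, may come from different people. Mixture matrix completion (MMC) models this by drawing each entry from one of $K$ low-rank matrices.

{\bf Related Work.} LRMC is solvable in polynomial time with a number of entries within logarithmic factors of the number of parameters \cite{candes,chen}. In 2018, Pimentel-Alarc\'on \cite{mmc} introduced MMC. His sampling theorem gives identifiability from $O(K\max\{r,\log d\})$ entries per column for $d\times n$ matrices with $n\ge(r+1)(d-r+1)$, which excludes square matrices. He also proposed an alternating heuristic, observed that it falls short of the information-theoretic limit, and raised the problem of closing this gap. Chen, Ma, Poor and Chen \cite{cmpc} gave a provable algorithm for mixtures of low-rank matrices under dense Gaussian measurements.

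A standard form of evidence that an estimation problem is hard is a lower bound for low-degree polynomials \cite{schramm}. Sohn and Wein \cite{sohn} made such bounds sharp in several noisy models. MMC has no noise, and polynomials can miss efficient algorithms in noiseless problems \cite{jia,zadik}. We therefore use the much larger class of functions of low {\em coordinate} degree, studied for hypothesis testing in \cite{kunisky}.

{\bf Paper contributions.} We work with the Gaussian model used in the simulations of \cite{mmc}.
\begin{itemize}
\item[--] {\bf Identifiability threshold.} Square mixtures become identifiable at $2Kr$ entries per column. This matches the parameter count, including the constant.
\item[--] {\bf Computational threshold.} Estimators of coordinate degree $n^c$ fail below $K^2r$ entries per column, and an efficient one succeeds above it. The proof uses a general inequality for problems with randomly missing data. It needs neither noise nor a null model.
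\item[--] {\bf Exact algorithm.} We give a polynomial-time algorithm that recovers the mixture exactly, with no warm start, within a polylogarithmic factor of $K^2r$.
\end{itemize}

\section{Motivating Applications}
The applications proposed in \cite{mmc} differ in the number of sources, and our results show why this number matters.

{\bf Shared Accounts.} Here $K$ may be small. The two thresholds coincide at $K=2$. Already at $K=3$, between $6r$ and $9r$ entries per column, the data determine the mixture while the estimators above learn essentially nothing.

{\bf Networks and Metagenomics.} Here $K$ counts routes or species, and may be large. A sampling budget based on identifiability grows linearly in $K$. Our results indicate that it must grow quadratically if the data are to be analyzed efficiently.

\section{Problem Statement}
Let $X^k=U^k(V^k)^\T/\sqrt r$ for $k=1,\dots,K$, where $U^k,V^k\in\R^{n\times r}$ have rows $u_i^k,v_j^k$. Write $\mathbf u_i,\mathbf v_j\in\R^{Kr}$ for the concatenations over $k$. Each position $e=(i,j)$ has a hidden {\em label} $\kappa_e$ and a {\em value} $Y_e=X_e^{\kappa_e}$. We observe the values on a set $\Omega$. Let $\Omega^k$ be the part of $\Omega$ with label $k$. We regard sets of positions as bipartite graphs whose vertices are the {\em lines} (rows and columns).

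The mixture is {\em identifiable} if the following holds: whenever $K$ real matrices of rank at most $r$ are such that each observed value agrees with one of them, they are $X^1,\dots,X^K$ in some order.

\subsection{The Subtleties of Efficient MMC}
Since the order of the matrices cannot be recovered, we measure partial success through the symmetric quantity
\[
x=K^{-1/2}\textstyle\sum_kX^k_{11}=\ip{\mathbf u_1}{\mathbf v_1}/\sqrt{Kr}.
\]
Anyone who recovers the mixture knows $x$. The {\em correlation} of an estimator $f$ is $\E[fx]/\sqrt{\E f^2\,\E x^2}$. We say that $f$ has {\em coordinate degree} at most $D$ if $f=\sum_{|S|\le D}f_S$, where $f_S$ is any square-integrable function of the data at the positions in $S$ (which of them are observed, and with what values).

\begin{example}
The product of the values along an observed path with $L$ edges has coordinate degree $L$. So does any polynomial of degree $L$. The indicator that a given $(r+1)\times(r+1)$ minor is observed and vanishes exactly has coordinate degree $(r+1)^2$, although it is not a polynomial. More generally, we may search all patterns of $D$ entries, test each one for exact rank-$r$ completability with unlimited computation, and add up the resulting predictions. This has coordinate degree $D$.
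\end{example}

\begin{remark}
Exact tests like these drive the identifiability proof in \cite{mmc}. They also make the law of the data singular with respect to the product of its marginals, so a lower bound cannot start from a likelihood ratio for the whole data set.
\end{remark}

\section{Main Theoretical Results}
Throughout, $n\to\infty$, $\epsilon\in(0,1)$ is fixed, and $c>0$ is a sufficiently small absolute constant. Algorithms know $K$, $r$ and $p$. We assume:
\begin{itemize}
\item[({\bf A1})] The factors have independent $\mathcal N(0,1)$ entries. Labels are uniform on $\{1,\dots,K\}$, and each position is observed with probability $p$, all independently.
\item[({\bf A2})] $r\ge\log^2n$ and $Kr\le n^c$.
\end{itemize}
Thus $np$ is the expected number of observations per column, and $K$ may be fixed or growing. All proofs are in Appendix \ref{proofs}.

\begin{framed}
\begin{theorem}\label{idThm}
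Let {\bf A1}--{\bf A2} hold. If $np\ge(2+\epsilon)Kr$, the mixture is identifiable with probability $1-o(1)$. If $np\le(2-\epsilon)Kr$, it is identifiable with probability $o(1)$.
\end{theorem}
\end{framed}

In words, the hidden labels cost nothing if computation is free. Our main theorem describes what happens when it is not.

\begin{framed}
\begin{theorem}\label{mainThm}
Let {\bf A1}--{\bf A2} hold, and let $n$ be large.
\begin{itemize}
\item[(a)] If $np\le(1-\epsilon)K^2r$, every estimator of coordinate degree at most $n^c$ has correlation at most $n^{-1/4}$.
\item[(b)] If $np\ge(1+\epsilon)K^2r$, a randomized estimator of coordinate degree $O_\epsilon(\log n)$, computable in time $n^{O_\epsilon(1)}$, has correlation at least a positive constant depending only on $\epsilon$.
\end{itemize}
\end{theorem}
\end{framed}

\begin{remark}
Part (a) is unconditional, but it concerns a restricted class of estimators. It is evidence, and not a proof, that all polynomial-time algorithms fail. See Appendix \ref{assumptions}.
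\end{remark}

The last theorem shows that $K^2r$ is also the right scale for exact recovery.

\begin{framed}
\begin{theorem}\label{algThm}
Let {\bf A1}--{\bf A2} hold. If $np\ge K^2r\log^{17}n$, the polynomial-time algorithm of Section \ref{algSec} returns $X^1,\dots,X^K$, in some order, with probability $1-o(1)$.
\end{theorem}
\end{framed}

As usual in exact completion, we treat real arithmetic, singular value decompositions and nuclear norm minimization as exact. We have not optimized the exponent $17$.

\section{An Alternating Algorithm with Guarantees}\label{algSec}
The algorithm finds the joint span of the factors, splits it into $K$ parts, and refines each part. This outline follows \cite{cmpc}. The main difficulty is the refinement: for each $X^k$, all but a fraction $1/K$ of the observations are outliers. We handle them by passing residuals through the triangle wave $\psi_h$, defined by $\psi_h(t)=t$ on $[-h,h]$ and $\psi_h(t+2h)=-\psi_h(t)$. This leaves small residuals unchanged and makes the others cancel.

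Let $\ell=\log n$, $L=\lceil20\log_2n\rceil$ and $m=\lfloor n/(4L^2)\rfloor$. Form $4L^2$ disjoint {\em groups} of $m$ rows, and likewise for columns. Discard observations at random so that $np=K^2r\ell^{17}$. Then $pm\ge K^2r\ell^{14}$. Let $Y^\circ$ be the data with missing entries set to zero.

\begin{itemize}
\item[(i)] {\bf Span.} Take groups $I_0,J_0$. Let $B$ be $\sqrt m$ times the matrix of the leading $Kr$ right singular vectors of $Y^\circ$ on $I_0\times J_0$. Set to zero each row $\beta_j$ of $B$ that is longer than $3\sqrt{Kr}$. For rows $i\notin I_0$ put
\[
y_i=\frac{K\sqrt r}{pm}\sum_{j\in J_0}Y^\circ_{ij}\beta_j,\qquad
H_i=\frac{K^2r}{(pm)^2}\sum_{j\ne j'\in J_0}Y^\circ_{ij}Y^\circ_{ij'}\beta_j\beta_{j'}^\T .
\]
Define $H'_j$ for columns $j\notin J_0$ symmetrically.

\item[(ii)] {\bf Unmix.} Take new groups $I_1,J_1$. Let $\Sigma$ be the average of $H_i$ over $I_1$, and put $\bar H_i=\Sigma^{-1/2}H_i\Sigma^{-1/2}-\mathrm{Id}$. Define $\bar H_j'$ likewise. On symmetric matrices define
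\[
\mathcal T(G)=\frac{Kr}{4pm^2}\sum_{i\in I_1,\,j\in J_1}(Y^\circ_{ij})^2\ip{\bar H'_j}{G}\bar H_i,\qquad\Phi=\mathcal T\mathcal T^*.
\]
Draw a standard Gaussian $g\in\R^{Kr}$, and let $g_1,\dots,g_K$ be the leading unit eigenvectors of $\Phi(gg^\T)$. Let $Q_k$ hold the leading $r$ left singular vectors of the linear map
\begin{equation}\label{projEq}
z\mapsto\Phi(g_kz^\T+zg_k^\T)g_k-\ip{g_k}{z}g_k .
\end{equation}
Give the rows of $L$ new groups the {\em features} $Q_k^\T\Sigma^{-1/2}y_i\in\R^r$. The remaining steps run separately for each $k$.

\item[(iii)] {\bf Refine.} A {\em pass} with accuracy $\delta$ turns column features into row features, or vice versa. Suppose the column groups $\mathcal J_1,\dots,\mathcal J_L$ have features $w_j$, stacked in matrices $W_1,\dots,W_L$. For a row $i$, start from $\hat u_1=\frac{K\sqrt r}{p}W_1^+(Y^\circ_{ij})_{j\in\mathcal J_1}$, where $+$ denotes the pseudoinverse. For $s=2,\dots,L$, let $h_s=\max\{2^{2-s}\ell^{-2},\delta\ell^2\}$. Round the coordinates of $\hat u_{s-1}$, independently and without bias, to adjacent multiples of $h_s/\ell$. Call the result $\bar u$, and put
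\[
\hat u_s=\bar u+\frac{K\sqrt r}{p}\,W_s^+\Big(\mathbf 1_{(i,j)\in\Omega}\ \psi_{h_s}\big(Y_{ij}-\ip{w_j}{\bar u}/\sqrt r\big)\Big)_{j\in\mathcal J_s}.
\]
The row's feature is $\hat u_L$, and its {\em predictions} are $\ip{w_j}{\hat u_L}/\sqrt r$. Alternate passes between rows and columns, each time producing features on $L$ new groups. Start with $\delta=\ell^{-4}$ and halve $\delta$ each time, ending with a pass at $\delta=n^{-10}$.

\item[(iv)] {\bf Complete.} On the block treated in the last pass, keep the observations within $n^{-9}$ of their predictions. Complete the block by nuclear norm minimization. Use an orthonormal basis of its row space, times $\sqrt{Lm}$, as features in a pass on all $n$ rows with $\delta=n^{-10}$. Select observations as before, and solve a linear system for each row. This gives the column space of $X^k$. Repeat this extension once more, on all $n$ columns.
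\end{itemize}

\appendix
\section{Proofs}\label{proofs}
We write $C$ for absolute constants, and {\em w.o.p.}\ (with overwhelming probability) for probability $1-n^{-\omega(1)}$.

\subsection{Identifiability}
Almost surely the entries of the factors are algebraically independent over $\mathbb Q$, and we assume this. Fix $k$ and drop it from the notation. A {\em motion} of a set of positions $F$ is a solution $(\dot u_i,\dot v_j)$ of
\[
\ip{\dot u_i}{v_j}+\ip{u_i}{\dot v_j}=0\qquad\text{for all }(i,j)\in F.
\]
Let $\rk F$ be the rank of this system, and $\cl F$ the set of positions whose equations it implies. We say that $F$ {\em spans} if $\cl F$ contains every position. We use two standard facts \cite{singer,kiraly}. First, $\rk F$ is the transcendence degree of $\{X_e:e\in F\}$. Second, a {\em block} $I\times J$ with $|I|,|J|\ge r$ has rank $r(|I|+|J|-r)$, and its motions are given by
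\begin{equation}\label{trivialEq}
\dot u_i=-Mu_i\quad(i\in I),\qquad\dot v_j=M^\T v_j\quad(j\in J),\qquad M\in\R^{r\times r}.
\end{equation}

The first lemma rules out false mixtures. Its hypothesis is modeled on Tanigawa's condition for global rigidity \cite{tanigawa}.

\begin{lemma}\label{detLem}
Suppose each $\Omega^k$ has at least $r+1$ positions in every line, spans, and still spans after any one line is deleted from the matrix. Then the mixture is identifiable.
\end{lemma}

\begin{proof}
Let $Z^1,\dots,Z^K$ have rank at most $r$, and let $\tilde\Omega^1,\dots,\tilde\Omega^K$ be a partition of $\Omega$ such that $Z^l$ agrees with the data on $\tilde\Omega^l$. Let $\mathcal V^k,\tilde{\mathcal V}^l$ be the row spaces of $X^k,Z^l$.

Fix a row $i$. Let $\mathbb F$ be the algebraic closure of the field generated by all factor entries except those of $\mathbf u_i$. The observations outside row $i$ have transcendence degree $Kr(2n-1-r)$. This is the largest value possible for the entries of $K$ matrices of size $(n-1)\times n$ and rank at most $r$. Hence each $Z^l$, with row $i$ deleted, has rank exactly $r$ and has entries in $\mathbb F$. So $\tilde{\mathcal V}^l$ is defined over $\mathbb F$.

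Let $\omega^k,\tilde\omega^l$ be the parts of $\Omega^k,\tilde\Omega^l$ in row $i$. With subscripts denoting restriction, put
\[
\mathcal L=\textstyle\bigoplus_k\mathcal V^k_{\omega^k},\qquad\tilde{\mathcal L}=\bigoplus_l\tilde{\mathcal V}^l_{\tilde\omega^l}.
\]
The observed row lies in $\tilde{\mathcal L}$. It is an $\mathbb F$-linear function of $\mathbf u_i$, whose entries are algebraically independent over $\mathbb F$. Therefore $\mathcal L\subseteq\tilde{\mathcal L}$. Equality holds because $\dim\mathcal L=Kr\ge\dim\tilde{\mathcal L}$.

In particular, $\mathcal V^k_{\omega^k}$ is closed under zeroing the coordinates outside $\tilde\omega^l$. Suppose that $\tilde\omega^l$ splits $\omega^k$. Choose $r+1$ positions of $\omega^k$ meeting both parts. The corresponding $v^k_j$ satisfy a linear relation with all coefficients nonzero, and zeroing produces a relation among at most $r$ of them. This is impossible. So each $\omega^k$ lies in one $\tilde\omega^l$. Different $k$ have different $l$, by dimension.

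The same holds for columns. Each $\Omega^k$ is connected, since otherwise using different matrices $M$ on different components would contradict spanning. Thus, after relabeling, $\tilde\Omega^k=\Omega^k$, and $\tilde{\mathcal V}^k_{\omega^k}=\mathcal V^k_{\omega^k}$ in every row.

Now let $y\in\tilde{\mathcal V}^k$. There are vectors $a_i$ with $y_j=\ip{a_i}{v_j^k}$ for all $(i,j)\in\Omega^k$. Then $\dot u_i=-(u^k_i)_1a_i$, $\dot v_j=(y_j,0,\dots,0)$ is a motion of $\Omega^k$. By \eqref{trivialEq}, $y\in\mathcal V^k$. So $Z^k$ and $X^k$ have the same row space. They agree in at least $r$ positions of each row, and hence are equal.
\end{proof}

Next we show that a random pattern spans once it slightly exceeds the parameter count. Tracking the closure of a random graph, and finding structure in it by adding vertices in order, are ideas from rigidity theory \cite{lew,villanyi,peled}. Peled and Peleg \cite{peled} prove the analogue of Lemma \ref{spanLem} for bar frameworks.

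\begin{lemma}\label{denseLem}
Fix $\delta>0$ and let $n$ be large. If $|F|\ge\delta n^2$, then some block contained in $\cl F$ contains at least $\delta^2n^2/5$ positions of $F$.
\end{lemma}

\begin{proof}
Repeatedly delete lines with fewer than $\delta n/2$ positions. A nonempty graph $F'$ remains. Select each of its lines with probability $4r/(\delta n)$. By the Chernoff bound and {\bf A2}, some outcome gives at most $16r/\delta$ {\em seed} lines such that every line of $F'$ has at least $r$ seed neighbors.

Build $F'$ from the seeds by adding the other columns and then the other rows, one at a time. The space of motions on the lines present starts with dimension at most $16r^2/\delta$. Each motion extends to a new line in at most one way, so the dimension never increases. More than $16r^2/\delta$ rows are added. Hence some row $i$, with neighborhood $J$, leaves the dimension unchanged.

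Every earlier motion then extends to row $i$, so $(\ip{u_i}{\dot v_j})_{j\in J}$ lies in the column space of $V_J$. The earlier motions have a basis that does not involve $u_i$. By algebraic independence, the same inclusion holds with any vector in place of $u_i$. Thus every motion of $F$ has the form $\dot v_j=M^\T v_j$ on $J$.

Let $I$ be the set of rows with at least $r$ positions of $F'$ in $J$. Then $\dot u_i=-Mu_i$ on $I$, so $I\times J\subseteq\cl F$. This block contains at least $(\delta n/2)^2-rn$ positions of $F$.
\end{proof}

\begin{lemma}\label{spanLem}
Let $F$ contain each position independently with probability $q\ge(2+\epsilon)r/n$. W.o.p.\ $F$ has at least $2r$ positions in every line and spans. The same holds with one line deleted from the matrix.
\end{lemma}

\begin{proof}
Deleting a line affects only the $o(1)$ terms below. We may take $q=(2+\epsilon)r/n$. The degree bound is a Chernoff bound. Realize $F$ as the set of values of a Poisson number of independent uniform draws. W.o.p.\ there are at least $N=\lceil(2+\epsilon/2)nr\rceil$ draws. Fix a small $\delta=\delta(\epsilon)$.

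By repeated use of Lemma \ref{denseLem}, $\cl F$ contains a union $B$ of at most $5/\delta^2$ blocks $I_s\times J_s$, with sides at least $\delta^2n/5$, such that $|\cl F\setminus B|<\delta n^2$. If two of these blocks share $r$ rows or $r$ columns, they have the same $M$ in \eqref{trivialEq}, and we merge them into one block inside $\cl F$. After all merges, only $O_\delta(r)$ lines are shared. Put $\beta=|B|/n^2$. Since ranks of blocks on disjoint lines add,
\[
\rk B\ge r\textstyle\sum_s(|I_s|+|J_s|)-O_\delta(r^2)\ge(2\beta-o(1))nr .
\]

For a {\em fixed} union of blocks $B$, add the first $N$ draws to $B$ in order. Count the draws that fall in the current closure at a time when it has density at most $\beta+\delta$. This count exceeds $(\beta+2\delta)N$ with probability at most $e^{-2\delta^2N}$. There are only $e^{O_\delta(n)}$ choices of $B$, and $r\to\infty$, so w.o.p.\ this happens for none of them. For the $B$ constructed above, the closure stays inside $\cl F$ and always has density at most $\beta+\delta$. Hence
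\[
2nr\ge\rk F\ge(2\beta-o(1))nr+(1-\beta-2\delta)N .
\]
It follows that $\beta\ge1-\eta$, where $\eta=11\delta/\epsilon$.

We have $\sum_s|I_s||J_s|\ge(1-\eta)n^2$, while $\sum_s|I_s|$ and $\sum_s|J_s|$ are at most $(1+o(1))n$. So the block with the most columns has both sides at least $(1-3\eta)n$. Enlarge it to a maximal block $I\times J\subseteq\cl F$. A row outside $I$ has fewer than $r$ positions of $F$ in $J$, and so more than $r$ outside $J$. Columns behave likewise. If $F$ does not span, then some $t\times t$ submatrix with $1\le t\le3\eta n$ contains at least $rt$ positions of $F$. For small $\eta$, this has probability at most
\[
\sum_{t\le3\eta n}(en/t)^{2t}(3et/n)^{rt}=n^{-\omega(1)}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{idThm}]
For the first claim, apply Lemma \ref{spanLem} with $q=p/K$ to every $k$ and every deleted line, and then apply Lemma \ref{detLem}. For the second, $|\Omega^1|<r(2n-r)$ with probability $1-o(1)$. Restriction to $\Omega^1$, as a map on the manifold of rank-$r$ matrices, has constant rank near the generic point $X^1$. Its fiber through $X^1$ therefore has positive dimension.
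\end{proof}

\subsection{The Lower Bound}
Let $R$ denote all the norms $\|u_i^k\|,\|v_j^k\|$. We prove more than Theorem \ref{mainThm}(a) claims, by allowing each $f_S$ to depend on $R$. For sets of positions define
\[
\mu_T=\E[x\mid Y_T,R],\qquad\Delta_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mu_T .
\]
Thus $\Delta_S$ is the part of the posterior mean that requires every value in $S$. As in \cite{sohn}, we bound the correlation with a dual certificate. Ours takes its orthogonality from the sampling pattern alone.

\begin{lemma}\label{dualLem}
If $f$ has coordinate degree at most $D$, then
\[
(\E[fx])^2\le\E f^2\sum_{|S|\le D}\Big(\frac p{1-p}\Big)^{|S|}\E\Delta_S^2 .
\]
\end{lemma}

\begin{proof}
Let $b_e=\mathbf 1_{e\in\Omega}$ and $w=\sum_{|T|\le D}\Delta_T\prod_{e\in T}\frac{b_e-p}{1-p}$. The summands are orthogonal, so $\E w^2$ is the sum in the statement. By expanding factors $1-b_e$, write $f$ as a sum of terms $\phi=g(Y_S,R)\prod_{e\in S}b_e$ with $|S|\le D$. For each term,
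\[
\E[\phi w]=p^{|S|}\sum_{T\subseteq S}\E[g\Delta_T]=p^{|S|}\E[g\mu_S]=\E[\phi x].
\]
Hence $\E[fx]=\E[fw]$, and Cauchy--Schwarz finishes the proof.
\end{proof}

Call row $1$ and column $1$ the {\em roots}, and count them as vertices of every graph. Three observations eliminate most sets $S$.
\begin{itemize}
\item[--] If $T$ does not connect the roots, then $\mu_T=0$. Indeed, negating all factors in the component of one root preserves $Y_T$ and $R$, and negates $x$.
\item[--] A component of $T$ with no root does not affect $\mu_T$.
\item[--] If $e\in T$ ends at a leaf that is not a root, then $\mu_T=\mu_{T\setminus e}$. Indeed, the directions of the leaf's factors are uniform, so given $R$ the value $Y_e$ is independent of $(x,Y_{T\setminus e})$.
\end{itemize}
So $\Delta_S=0$ unless $S$ is {\em relevant}: connected, with every vertex other than the roots of degree at least $2$.

Let $S$ be relevant, and let $g$ be its number of edges, minus its number of vertices, plus one. The {\em branch} vertices are the roots and the vertices of degree at least $3$. Summing degrees shows that there are at most $2g+2$ of them. They cut $S$ into $q\le3g+1$ paths, possibly closed, which we call {\em chains}. A chain is {\em long} if it has at least $7$ edges. The next lemma says that a long chain carries very little information. Put
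\[
\nu=\frac{1+\epsilon/4}{K^2r}.
\]

\begin{lemma}\label{chainLem}
Let $P$ be a long chain with $t\le n$ edges. Let $\mathbb Q_P$ be the product over $e\in P$ of the laws of $Y_e$ given $R$. Given $R$ and the factors at the ends of $P$, the vector $Y_P$ has a density $1+\xi_P$ with respect to $\mathbb Q_P$. Moreover $|\xi_P|\le\eta_P$, where $\eta_P$ depends only on $Y_P$ and the norms along $P$, and
\[
\E\int\eta_P^2\,d\mathbb Q_P\le2K^2(K^2r)^6\nu^t .
\]
Here the expectation is over the interior norms, and the norms at the ends are arbitrary.
\end{lemma}

\begin{proof}
Write $X_e^k=\rho_e^k\theta_e^k$, where $\rho^k_e=\|u_i^k\|\|v_j^k\|/\sqrt r$ and $\theta_e^k$ is a cosine. Let $\theta$ be a coordinate of a uniform unit vector $\omega\in\R^r$. Let $G_s$ be the orthogonal (Gegenbauer) polynomials of $\theta$, with $G_s(1)=1$. Let $N_s\ge2s+1$ be the dimension of the spherical harmonics of degree $s$. We use the classical identities
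\begin{align}
\E\,G_s(\ip\omega a)G_{s'}(\ip\omega b)&=\mathbf 1_{s=s'}\,G_s(\ip ab)/N_s,\label{funkEq}\\
G_s(z)&=\E\big(z+\mathrm i\tau\sqrt{1-z^2}\big)^s,\label{laplaceEq}
\end{align}
where $a,b$ are unit vectors and $\tau$ is a coordinate of a uniform unit vector in $\R^{r-1}$. By \eqref{laplaceEq}, $|G_s|\le1$ on $[-1,1]$, $G_1(z)=z$, and $|G_s(z)|\le z^2+1/(r-1)$ for $s\ge2$.

Condition on the labels of $P$. If they are not all equal, each maximal run of one label has an end at an interior vertex, whose direction is free. The cosines are then independent copies of $\theta$. If all labels equal $k$, let $z_k$ be the cosine between the $k$th factors at the two ends. By \eqref{funkEq}, the cosines have density
\[
1+\sum_{s\ge1}N_sG_s(z_k)\prod_{e\in P}G_s(\theta_e)
\]
relative to independent copies of $\theta$. Indeed, this series converges in $L^2$ and gives the correct expectation to every polynomial.

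Let $\pi_e^k(y)$ be the probability of label $k$ given $R$ and $Y_e=y$. Averaging over labels gives the density $1+\xi_P$, and we may take
\[
\eta_P=\sum_k\sum_{s\ge1}N_s\prod_{e\in P}\pi_e^k(Y_e)\,|G_s(Y_e/\rho_e^k)| .
\]
By the triangle inequality, $\|\eta_P\|_{L^2(\mathbb Q_P)}\le\sum_{k,s}N_s\prod_e\gamma_{eks}^{1/2}$, where
\[
\gamma_{eks}=K^{-1}\E\big[\pi_e^k(\rho_e^k\theta)G_s(\theta)^2\big]\le1/N_s .
\]

Call a vertex {\em typical} if its $K$ norms lie in $(1\pm\delta)\sqrt r$, for a small $\delta=\delta(\epsilon)$. The density of $\rho\theta$ is proportional to $\rho^{-1}(1-y^2/\rho^2)_+^{(r-3)/2}$. So if both ends of $e$ are typical,
\[
K\pi_e^k(\rho_e^k\theta)\le\exp\big(C\delta(1+r\theta^2)\big)\qquad\text{when }|\theta|\le1/2 .
\]
The variable $\sqrt r\theta$ is sub-Gaussian with variance $1$, and $|\theta|\le1/2$ w.o.p. Hence $K^2\gamma_{ek1}\le(1+C\delta)/r$, and $K^2\gamma_{eks}\le C/r^2$ for $s\ge2$. In both cases $\gamma_{eks}\le\nu$.

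Use the bound $1/N_s$ on six edges, including the first and the last, and note that $\sum_{s\ge1}N_s^{-2}\le1$. If $a$ interior vertices are atypical, we obtain
\[
\int\eta_P^2\,d\mathbb Q_P\le K^2\nu^{t-6}(K^2r)^{2a}.
\]
Vertices are atypical independently with probability $n^{-\omega(1)}$, so $\E(K^2r)^{2a}\le2$.
\end{proof}

Posterior means are ratios, so it is not immediate that the gains from different chains multiply. The next lemma shows that they do.

\begin{lemma}\label{deltaLem}
If $S$ is relevant and $|S|\le D\le n$, then $\E\Delta_S^2\le\nu^{|S|}(2DKr)^{C(g+1)}$.
\end{lemma}

\begin{proof}
We have $|x|\le\bar x:=\|\mathbf u_1\|\|\mathbf v_1\|/\sqrt{Kr}$. This bound depends only on the norms at the roots, and $\E\bar x^2=Kr$.

If $T$ contains only part of a chain, removing leaves shows that this part does not affect $\mu_T$. So $\Delta_S$ is a mixed difference of $\mu_T$, in which each long chain is included or excluded as a whole, and each edge of a short chain is included or excluded separately.

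Fix the data. Call a long chain {\em weak} if $\eta_P\le1/(8q)$. Fix one of the at most $2^{6q}$ choices for everything except the weak chains. Let $\E_0$ denote the posterior expectation given $R$ and the values so included. This posterior may be singular, which does no harm. Put
\[
F(\zeta)=\frac{\E_0\big[x\prod_{P\text{ weak}}(1+\zeta_P\xi_P)\big]}{\E_0\prod_{P\text{ weak}}(1+\zeta_P\xi_P)} .
\]
By Bayes' rule, the values of $F$ at $\zeta_P\in\{0,1\}$ are the corresponding $\mu_T$. On the complex polydisc $|\zeta_P|\le1/(4q\eta_P)$, the product is within $e^{1/4}-1<1/3$ of $1$. So $F$ is holomorphic there, with $|F|\le2\bar x$.

In one variable, on a disc of radius $\rho\ge2$, Cauchy's formula gives $|F(1)-F(0)|\le(2/\rho)\sup|F|$. Applying this in each variable, and summing over the fixed choices,
\[
|\Delta_S|\le2^{6q+1}\,\bar x\prod_{P\text{ long}}\min\{1,8q\eta_P\}.
\]
Given the factors at the branch vertices, the terms of this product are independent. Since $(1+\eta)\min\{1,8q\eta\}^2\le72q^2\eta^2$, Lemma \ref{chainLem} bounds the conditional second moment of each term by $144q^2K^2(K^2r)^6\nu^{|P|}$. For each short chain, $1\le(K^2r)^6\nu^{|P|}$. Multiply these bounds and use $q\le\min\{D,3g+1\}$.
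\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{mainThm}(a)]
Let $D=\lfloor n^c\rfloor$. A relevant $S$ with $s\le D$ edges is specified by a multigraph on at most $2g+2$ branch vertices, the lengths of its at most $3g+1$ chains, and the indices of its $s-g-1$ vertices other than the roots. So there are at most $(2D)^{C(g+1)}n^{s-g-1}$ such sets. By Lemmas \ref{dualLem} and \ref{deltaLem}, the squared correlation is at most
\[
\sum_{s\ge1}\Big(\frac{np\,\nu}{1-p}\Big)^s\ \sum_{g\ge0}\Big(\frac{(2DKr)^C}{n}\Big)^{g+1}.
\]
Since $p\to0$, the first ratio is at most $1-\epsilon/2$. For small $c$, the second is at most $n^{-2/3}$. The total is below $n^{-1/2}$ for large $n$.
\end{proof}

\subsection{Estimation Above the Threshold}
We use the method of Hopkins and Steurer \cite{hopkins}: a sum over self-avoiding paths, evaluated by color coding \cite{alon}.

\begin{proof}[\bf Proof of Theorem \ref{mainThm}(b)]
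Put $\lambda=1/(K\sqrt r)$ and $\alpha=np\lambda^2\ge1+\epsilon$. Let $t=O_\epsilon(\log n)$ be odd and such that $((1+\epsilon/2)/\alpha)^t\le1/n$. Let $f=\sum_PY^\circ_P$, where $P$ ranges over the self-avoiding paths with $t$ edges between the roots, and $Y_P^\circ=\prod_{e\in P}Y_e^\circ$.

Given the concatenated factors $\mathbf z,\mathbf z'$ at its ends, the product along a path with $j$ edges has mean $(p\lambda)^j\ip{\mathbf z}{\mathbf z'}$. Therefore
\[
\E[fx]=(1-o(1))\sqrt{Kr}\,(np\lambda)^t/n .
\]

Suppose $P\ne P'$ share $s$ edges, and their intersection, including isolated vertices, has $a$ components. Then $a\ge2$, and each path has $a-1$ unshared segments. Integrating over these segments gives
\[
\E[Y^\circ_PY^\circ_{P'}]=p^s(p\lambda)^{2t-2s}\,\E\Big[\prod_{e\text{ shared}}Y_e^2\prod_{\text{segments}}\ip{\mathbf z}{\mathbf z'}\Big].
\]
Apply H\"older's inequality with exponents $1+\eta$ and $1+1/\eta$, for a small $\eta=\eta(\epsilon)$. The shared edges form disjoint paths, so their cosines are independent of each other and of the norms. Also $\E|\sqrt r\theta|^{2+2\eta}\le3^\eta$, and fixed moments of $\|u\|/\sqrt r$ are $1+O(1/r)$. So the first product has norm at most $(1+\epsilon/2)^s$. By H\"older's inequality and Gaussian hypercontractivity, the second has norm at most $(C_\epsilon a^2Kr)^{a-1}$.

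The union of the paths has $2t-s-a$ vertices other than the roots. The lengths, order and orientations of its pieces can be chosen in at most $(s+1)(2t+2)^{4(a-2)}$ ways. Adding the terms with $P=P'$, we get
\[
\frac{\E f^2}{(\E[fx])^2}\le2n\Big(\frac{1+\epsilon/2}{\alpha}\Big)^t+C_\epsilon\sum_{s\ge0}(s+1)\Big(\frac{1+\epsilon/2}\alpha\Big)^s\sum_{a\ge2}\Big(\frac{C_\epsilon t^6Kr}n\Big)^{a-2},
\]
which is $O_\epsilon(1)$.

Now color the lines at random with $t+1$ colors. Let $f'$ be the sum over the paths whose vertices have distinct colors. Dynamic programming computes it in time $2^{O(t)}n^{O(1)}$. Its mean over colorings is $\kappa f$, where $\kappa\ge e^{-t-1}$. By Wick's formula all the terms $\E[Y_P^\circ Y_{P'}^\circ]$ are nonnegative, so $\E f'^2\le\E f^2$. The average of $f'/\kappa$ over $\lceil\kappa^{-2}\rceil$ independent colorings has the same covariance with $x$ as $f$, and second moment at most $2\E f^2$.
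\end{proof}

\subsection{Exact Recovery}
W.o.p.\ all $|X_e^k|\le\ell$ and all factor rows have norm at most $2\sqrt r$. Also w.o.p., for every column group $J$, the matrix with rows $\mathbf v_j/\sqrt m$, $j\in J$, has singular values $1+O(n^{-1/3})$, and for every $k$,
\begin{equation}\label{charEq}
\sup_{\|\xi\|\le n^{20}}\Big|\frac1m\sum_{j\in J}e^{\mathrm i\ip\xi{v_j^k}}-e^{-\|\xi\|^2/2}\Big|\le n^{-1/3}.
\end{equation}
The last bound follows from Hoeffding's inequality on a net of size $n^{O(r)}$. The same statements hold for rows. Whenever we condition on factors, we assume they have these properties.

We use one sampling estimate repeatedly. Fix a row $i$, a group $J$ and the factors. Let $a_j\in[-h,h]$ be a function of the label of $(i,j)$. Let $\|\phi\|_2\le C/\sqrt m$ and $\|\phi\|_\infty\le C\sqrt{Kr}/m$. Then w.o.p.
\begin{equation}\label{bernEq}
\frac{K\sqrt r}p\sum_{j\in J}\phi_j\mathbf 1_{(i,j)\in\Omega}\,a_j\quad\text{is within }Ch\ell^{-6}\text{ of its mean.}
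\end{equation}
This is Bernstein's inequality: the variance is at most $Ch^2\ell^{-14}$, and each term is at most $Ch\ell^{-14}$.

Column features are {\em $\delta$-accurate for $k$, with gauge $A\in\R^{r\times r}$,} if $w_j=A^\T v_j^k+f_j$, where each $\|f_j\|\le\delta\sqrt r$, and the matrix with rows $f_j$ has operator norm at most $\delta\sqrt m$ on each group. Row features are treated alike. The following criterion is convenient.
\begin{itemize}
\item[$(*)$] If the errors $f_j$ are conditionally i.i.d., and $|\ip y{f_j}|\le\delta/2$ w.o.p.\ for each fixed unit vector $y$, then w.o.p.\ the features are $\delta$-accurate.
\end{itemize}
Indeed, taking coordinate vectors for $y$ gives $\|f_j\|\le\delta\sqrt r/2$. After truncation at this level, $\|\E f_jf_j^\T\|\le\delta^2/3$. The matrix Chernoff bound then applies, since $m\gg r\ell^2$.

\begin{lemma}\label{initLem}
With probability $1-o(1)$, after relabeling, the features from step (ii) are $\ell^{-4}$-accurate for each $k$, with gauges whose singular values are $1+o(1)$.
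\end{lemma}

\begin{proof}
Given the factors, $Y^\circ_{ij}$ has mean $p\ip{\mathbf u_i}{\mathbf v_j}/(K\sqrt r)$. On $I_0\times J_0$ this mean matrix has rank $Kr$, with nonzero singular values at least $(1-o(1))\ell^7\sqrt{pm}$. By the matrix Bernstein inequality, the deviation has norm at most $C\ell^2\sqrt{pm}$. Let $\mathbf V$ have rows $\mathbf v_j$, $j\in J_0$. By Wedin's theorem, $B$ before trimming is within $o(\sqrt m)$, in operator norm, of $\mathbf V$ times an orthogonal matrix. Hence only $o(m)$ rows are trimmed. By a union bound, any $o(m)$ rows of $\mathbf V$ have operator norm $o(\sqrt m)$. So after trimming, $M=B^\T\mathbf V/m$ has singular values $1+o(1)$. Define $M'$ symmetrically, and condition on the factors and data of $I_0\times J_0$.

Let $\Lambda$ stand for quantities bounded by $(Kr\ell)^C$. We have
\[
\E[y_i\mid\mathbf u_i]=M\mathbf u_i,\qquad
\E[H_i\mid\mathbf u_i]=M\mathbf u_i\mathbf u_i^\T M^\T-\frac1{m^2}\sum_{j\in J_0}\ip{\mathbf u_i}{\mathbf v_j}^2\beta_j\beta_j^\T .
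\]
The last term has $L^4$ norm at most $\Lambda/m$. The pairs $(\mathbf u_i,H_i)$ are i.i.d., with eighth moments at most $\Lambda$. So are the pairs $(\mathbf v_j,H_j')$, and the two families are independent. By Chebyshev's inequality, $\Sigma$ is within $\Lambda n^{-1/3}$ of $MM^\T$, and likewise for columns. Replacing both averages by these limits changes $\mathcal T$ by at most $\Lambda n^{-1/3}$, with probability $1-o(1)$. After this replacement, terms of $\mathcal T$ sharing no index are independent. So its total variance is at most $\Lambda/m+\Lambda/(pm^2)\le2\Lambda/m$.

To find the mean, let $E_k$ be the coordinate projection of $\R^{Kr}$ onto the $k$th factor. For symmetric $G$, Wick's formula gives
\[
\E\big[Y_{ij}^2\,\ip{\mathbf v_j\mathbf v_j^\T-\mathrm{Id}}G\,(\mathbf u_i\mathbf u_i^\T-\mathrm{Id})\big]=\frac4{Kr}\sum_kE_kGE_k .
\]
The matrix $O=(MM^\T)^{-1/2}M$ is orthogonal, as is its analogue for columns. Put $P_k=OE_kO^\T$. With probability $1-o(1)$, then, $\Phi$ is within $\Lambda n^{-1/3}$ of the map $G\mapsto\sum_kP_kGP_k$.

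This map sends $gg^\T$ to a matrix with eigenvectors $P_kg$ and nonzero eigenvalues $\|P_kg\|^2$. These are independent $\chi_r^2$ variables. With probability $1-o(1)$ they are $n^{-1/10}$-separated from each other and from $0$. With the exact map and $g_k=\pm P_kg/\|P_kg\|$, formula \eqref{projEq} gives $P_k$. By the Davis--Kahan theorem, $\|Q_kQ_k^\T-P_k\|\le\Lambda n^{-1/3+1/10}\le n^{-1/5}$.

So the feature of a new row has conditional mean $A^\T u_i^k+N\mathbf u_i$, where $A$ has singular values $1+o(1)$ and $\|N\|\le Cn^{-1/5}$. By \eqref{bernEq} with $h=\ell$, its error in any fixed direction is w.o.p.\ at most $C\ell^{-5}$. Apply $(*)$.
\end{proof}

The next lemma shows that outliers cancel. Its failure probability is small enough for a union bound over all possible current estimates of a row.

\begin{lemma}\label{foldLem}
Let $v_1,\dots,v_m$ satisfy \eqref{charEq}, and let $n^{-10}\le h\le\ell^{-2}$. Fix $z\in\R^m$ and $\phi\in[-1,1]^m$. The set of $u$ with $\|u\|\le2\sqrt r$ and
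\[
\Big|\frac1m\sum_j\phi_j\,\psi_h\big(\ip u{v_j}/\sqrt r-z_j\big)\Big|>Chn^{-1/10}
\]
has standard Gaussian measure at most $n(6\ell)^{-r}$.
\end{lemma}

\begin{proof}
Put $\eta=n^{-1/10}$ and $\rho=1/(12\ell)$. Write $\psi_h(y)=\sum_{a\text{ odd}}c_ae^{\mathrm i\pi ay/(2h)}$, where $|c_a|\le h/a^2$. Terms with $|a|>1/\eta$ contribute $O(h\eta)$. For each remaining $a$, let $t=\pi a/(2h)$, and consider the unit vectors $\chi_u=m^{-1/2}(e^{\mathrm it\ip u{v_j}/\sqrt r})_j$ with $\|u\|\le2\sqrt r$. Call $u$ {\em resonant} if the inner product of $\chi_u$ with $m^{-1/2}(\phi_je^{\mathrm itz_j})_j$ exceeds $\eta$ in modulus. It suffices to bound the measure of the points that are resonant for some $a$.

If $\|u-u'\|\ge\rho\sqrt r$, then $|\ip{\chi_u}{\chi_{u'}}|\le2n^{-1/3}$, by \eqref{charEq} and $|t|\rho\ge\ell/8$. For $N$ resonant points with this separation, bounding the norm of the Gram matrix gives $N\eta^2\le1+2Nn^{-1/3}$. Hence $N\le2/\eta^2$, and the resonant points are covered by that many balls of radius $\rho\sqrt r$. Each ball has Gaussian measure at most $(2\rho)^r$. Sum over $a$.
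\end{proof}

\begin{lemma}\label{passLem}
Let $n^{-10}\le\delta\le\ell^{-4}$. Suppose the column features are $\delta$-accurate for $k$, with $\|A\|,\|A^{-1}\|\le2$. Run a pass on rows whose factors, labels and sampling patterns are independent of the column factors and features. W.o.p.\ every prediction is within $\delta\ell^2$ of $X^k_{ij}$. The new features are $\delta/2$-accurate, with a gauge within $C\delta$ of $A^{-\T}$.
\end{lemma}

\begin{proof}
Condition on the column factors and features. Fix a row $i$ and write $u=u_i^k$. Let $V_s^l$ be $V^l$ restricted to $\mathcal J_s$. The singular values of $W_s$ are $\Theta(\sqrt m)$, and its rows have norm $O(\sqrt r)$. So \eqref{bernEq} applies with $\phi=(W_s^+)^\T y$ for any unit vector $y$. Also $\|W_s^+V_s^k-A^{-1}\|\le C\delta$. Since $u$ is Gaussian, w.o.p., for all $s$ and $j$,
\begin{equation}\label{idealEq}
\|(W_s^+V_s^k-A^{-1})u\|_\infty\le C\delta\ell,\qquad
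\big|\ip{w_j}{W_s^+V_s^ku}/\sqrt r-X_{ij}^k\big|\le C\delta\ell .
\end{equation}
Write $\hat u_s=W_s^+V_s^ku+d_s$. We show by induction that, for each fixed unit vector $y$, w.o.p.
\[
|\ip y{d_1}|\le C\ell^{-3},\qquad|\ip y{d_s}|\le Ch_s\ell^{-6}\quad(s\ge2).
\]

The vector $d_1$ is the sum of a sampling error, which is $O(\ell^{-5})$ in direction $y$ by \eqref{bernEq}, and $W_1^+\sum_{l\ne k}V_1^lu_i^l$. The latter is Gaussian, with standard deviation $O(\delta+n^{-1/3})$ in every direction. This proves the case $s=1$.

Let $s\ge2$. By \eqref{idealEq}, the induction hypothesis and Hoeffding's inequality for the rounding, w.o.p.
\[
\|\bar u-A^{-1}u\|_\infty\le h_s,\qquad\big|\ip{w_j}{\bar u}/\sqrt r-X_{ij}^k\big|\le h_s\quad\text{for all }j .
\]
So $\psi_{h_s}$ leaves the residuals with label $k$ unchanged. The labels and sampling pattern of row $i$ on $\mathcal J_s$ have not yet been used. Hence $d_s$ is the sum of a sampling error, bounded by \eqref{bernEq}, and the bias
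\[
\sqrt r\,W_s^+\sum_{l\ne k}\psi_{h_s}\big((V_s^lu_i^l-W_s\bar u)/\sqrt r\big).
\]
Although $\bar u$ depends on the $u_i^l$, it lies in a set of at most $(3\ell)^r$ grid points determined by $u$ and $A$. Apply Lemma \ref{foldLem} to each grid point, each $l\ne k$ and each row of $W_s^+$, whose entries are $O(\sqrt r/m)$. The total failure probability is at most $Krn2^{-r}=n^{-\omega(1)}$. The bias therefore has norm at most $CKr^{3/2}n^{-1/10}h_s\le h_s\ell^{-6}$. This completes the induction.

Finally $h_L=\delta\ell^2$, so $|\ip y{d_L}|\le C\delta\ell^{-4}$. Both conclusions follow from \eqref{idealEq} and $(*)$, with gauge $(W_L^+V_L^k)^\T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{algThm}]
Step (iii) makes at most $L$ passes, so there are enough groups. Each pass uses new groups, which gives the independence required in Lemma \ref{passLem}. The accuracies sum to $O(\ell^{-4})$, so all gauges keep singular values $1+o(1)$. By Lemmas \ref{initLem} and \ref{passLem}, the final predictions are within $n^{-9}$ of $X^k$. By symmetry, assume that the last pass goes from columns to rows.

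With probability $1-o(1)$, we have $|X_e^k-X_e^l|\ge n^{-4}$ for all $e$ and $k\ne l$. Step (iv) then keeps exactly the observations with label $k$. We now use Theorem 1 of \cite{chen}: an $n_1\times n_2$ matrix of rank $r$, whose row and column spaces have coherence $\mu$, is recovered by nuclear norm minimization with probability $1-O((n_1+n_2)^{-c'})$ when entries are sampled at rate at least $C\mu r\log^2(n_1+n_2)/\min\{n_1,n_2\}$. Here $c'>0$ is an absolute constant. Our block has $\mu=O(1)$ and rate $p/K\ge r\ell^{14}/m$. So the blocks of all $K$ matrices are recovered.

The row space of the recovered block is a function of $V^k$ alone. A basis chosen from it by a fixed rule gives features with zero error, independent of all row factors, labels and sampling patterns. Lemma \ref{passLem} therefore applies to all $n$ rows. W.o.p.\ each row has at least $r$ observations with label $k$ in these columns, and they determine its coefficients. This yields the column space of $X^k$. The same argument for columns yields $X^k$.
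\end{proof}

\section{More about the Assumptions}\label{assumptions}
{\bf A1} is a special case of the genericity assumption in \cite{mmc}, so Theorem \ref{mainThm}(a) gives hard instances within that model. Lemma \ref{detLem} holds for every generic mixture.

In the lower bound, the condition $r\ge\log^2n$ is used only to control the norms. If the factor rows are instead uniform on the sphere of radius $\sqrt r$, then $\pi_e^k=1/K$ and $\gamma_{eks}=1/(K^2N_s)\le1/(K^2r)$. In that model Theorem \ref{mainThm}(a) holds for every $r\ge3$ with $Kr\le n^c$.

Theorem \ref{mainThm}(a) does not cover procedures that combine all the entries in a highly nonlinear way, such as lattice reduction. We do not know whether such a procedure can beat $K^2r$. We also leave open the removal of the logarithms from Theorem \ref{algThm}, and the range $Kr>n^c$.

\end{document}
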